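\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mphi}{\bar{\varphi}_\gamma}

\title{A Short Proof of the Approximation Guarantee of General Ordering Cones in Biobjective Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of a theorem of Herzel, Helfrich, Ruzika, and Thielen on biobjective minimization: If a certain scalarization is solved within a factor of~$\alpha$ for every ordering cone of inner angle $\gamma\in(\frac\pi2,\pi]$, then the resulting solutions approximate all feasible solutions within a factor of $\alpha\cdot(1+\tan(\frac\gamma2-\frac\pi4))$. The original proof first determines a suitable cone and then estimates the loss it causes. We parametrize cones by their loss instead, so that one application of the intermediate value theorem provides both the cone and the bound. The same argument yields a tight trade-off between the approximation factors in the two objectives.
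\end{abstract}

\section{Introduction}
An optimization problem with two conflicting objectives can have far more efficient solutions than a decision maker is able to inspect. One remedy is to compare solutions by means of an \emph{ordering cone} that is larger than the nonnegative orthant, so that fewer of them are optimal. Another one is \emph{approximation}, which asks only that each solution be matched up to a given factor in both objectives.

Herzel et al.~\cite{HHRT} determine the approximation factor that is obtained when all ordering cones of a given inner angle are used together. In this article, we show that their theorem follows from a short argument once the objectives are measured relative to the solution that is to be approximated.

\subsection{Related Work}
Cones as a model of preferences go back to Yu~\cite{Yu}, and the general theory of multiplicative approximation of efficient sets to Papadimitriou and Yannakakis~\cite{PY}. Vanderpooten et al.~\cite{VWW} combine the two and transfer approximations from smaller to larger cones.

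For half spaces, i.e., for weighted sums, results of Gla{\ss}er et al.~\cite{GRSW} yield the factor~$2\alpha$ in the biobjective case. The argument weights each objective by the reciprocal of its value at the solution to be approximated. Bazgan et al.~\cite[Proposition~3.1]{BRTV} use this normalization to bound the sum of the factors in the individual objectives; see also Bachtler~\cite{Bachtler}. Helfrich et al.~\cite{HHRT2} bound the approximation quality of general scalarizations in terms of their level sets.

The result for arbitrary inner angles is Theorem~3.2 of Herzel et al.~\cite{HHRT}, and we are not aware of a proof other than theirs.\footnote{Statement numbers in~\cite{BRTV,HHRT,WS} and our comparison with~\cite{HHRT} refer to the arXiv versions.} It passes from the scalarization to the order of the cone (Lemmas~3.1 and~3.3) and from there to the componentwise order (Lemma~3.2 and Proposition~3.2). The rotation of the cone is given by a closed formula, and the resulting loss is bounded by a trigonometric inequality (Lemma~3.4). This inequality is established in an appendix by solving a quadratic equation and using the monotonicity of its root in a parameter.

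\subsection{Our Contribution}
We prove the theorem of Herzel et al.\ with the same weights, the same factor, and the same range of~$\alpha$ and~$\gamma$ (Theorem~\ref{thm:main}). Borrowing the normalization from~\cite{BRTV,GRSW}, we work with the ratios~$r_1,r_2$ of the objective values to those of the solution to be approximated. For a suitable cone, the scalarization then becomes a multiple of
\[
\max\{r_1+t\,r_2,\ t\,r_1+r_2\},
\]
from which the factor $\alpha\cdot(1+t)$ can be read off without passing through the order of the cone. This function is an augmented Tchebycheff function in the sense of Steuer and Choo~\cite{SC}, and its two linear forms describe a known symmetric enlargement of the nonnegative orthant (see, e.g.,~\cite[Section~3.3]{WS}).

The new step is to use the loss~$t$, rather than the rotation, as the unknown, and to look for it only among the values that the theorem permits (Lemma~\ref{lem:angle}). We arrive at the same cone as~\cite{HHRT}, and the two elementary facts that we need, the addition formula and $q+\frac1q\geq2$, are also used in their appendix. However, there is no equation to solve, and nothing remains to be estimated once the cone is found. The proof consists of Lemma~\ref{lem:angle} and a substitution, and it relies on no result from the works cited above.

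\section{Preliminaries}
In this section, we collect the definitions that are needed to state the theorem. The notation is that of~\cite{HHRT}.

\subsection{Multiobjective Optimization and Scalarizations}
An instance $I=(X,f)$ of a biobjective minimization problem is a nonempty set~$X$ together with a function $f=(f_1,f_2)\colon X\to\R^2$, both components of which we assume to be positive. We write $y\leqq y'$ if $y_1\leq y_1'$ and $y_2\leq y_2'$. A solution $x\in X$ is \emph{efficient} if no $x'\in X$ satisfies $f(x')\leqq f(x)$ and $f(x')\neq f(x)$. Given $w_1,w_2>0$, the problem of minimizing $\max\{w_1f_1(x),w_2f_2(x)\}$ over~$X$ is a \emph{weighted max-ordering scalarization} of~$I$.

\subsection{Orderings and Cones}
Throughout, we fix an inner angle $\gamma\in(\frac\pi2,\pi]$ and set
\[
\mphi:=\frac\gamma2-\frac\pi4\qquad\text{and}\qquad\tau:=\tan\mphi\in(0,1].
\]

\begin{definition}
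For $\varphi\in(0,\gamma-\frac\pi2)$, let $\varphi':=\gamma-\frac\pi2-\varphi$ and
\[
T_\gamma^\varphi(y):=\bigl(y_1\cos\varphi'+y_2\sin\varphi',\ y_1\sin\varphi+y_2\cos\varphi\bigr).
\]
The instance $(X,T_\gamma^\varphi\circ f)$ is denoted by~$I_\gamma^\varphi$. A solution that is efficient in~$I_\gamma^\varphi$ for at least one~$\varphi$ is called \emph{$\gamma$-supported}.\footnote{For $\gamma<\pi$, the endpoints $\varphi=0$ and $\varphi=\gamma-\frac\pi2$ are admitted as well in~\cite{HHRT}. This can only enlarge the set of $\gamma$-supported solutions, so Corollary~\ref{cor:supported} holds for both definitions.}
\end{definition}

The ordering cone that corresponds to~$I_\gamma^\varphi$ is $\{y\in\R^2:T_\gamma^\varphi(y)\geqq0\}$. It extends the nonnegative orthant by the angle~$\varphi$ on one side and by~$\varphi'$ on the other, so its inner angle is~$\gamma$. Herzel et al.\ consider the weighted max-ordering scalarization of~$I_\gamma^\varphi$ with the weights
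\begin{equation}\label{eq:weights}
w_1=\frac{\sqrt{\sin\varphi}}{\sqrt{\cos\varphi'}}+\frac{\sqrt{\cos\varphi}}{\sqrt{\sin\varphi'}},
\qquad
w_2=\frac{\sqrt{\sin\varphi'}}{\sqrt{\cos\varphi}}+\frac{\sqrt{\cos\varphi'}}{\sqrt{\sin\varphi}}.
\end{equation}
Its objective function is $s_\varphi\circ f$, where
\[
s_\varphi(y):=\max\bigl\{w_1(y_1\cos\varphi'+y_2\sin\varphi'),\ w_2(y_1\sin\varphi+y_2\cos\varphi)\bigr\}.
\]

\subsection{Approximation}
\begin{definition}
Let $\alpha\geq1$. A set $P\subseteq X$ is an \emph{$\alpha$-approximation} for~$I$ if, for every $x'\in X$, some $x\in P$ satisfies $f(x)\leqq\alpha\cdot f(x')$. A solution $x\in X$ is \emph{$\alpha$-approximate for~$s_\varphi$} if $s_\varphi(f(x))\leq\alpha\cdot s_\varphi(f(x'))$ for all $x'\in X$.
\end{definition}

\section{Structural Results}
We start with the choice of the cone. The symmetric cone given by $y_1+ty_2\geq0$ and $ty_1+y_2\geq0$ has inner angle~$\gamma$ for $t=\tau$. Rescaling the two axes can only increase this angle, and decreasing~$t$ afterwards brings it back to~$\gamma$. The following lemma makes this precise.

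\begin{lemma}\label{lem:angle}
For every $q>0$, there exist $t\in(0,\tau]$ and $\varphi\in(0,\gamma-\frac\pi2)$ such that $\tan\varphi=tq$ and $\tan\varphi'=t/q$.
\end{lemma}
\begin{proof}
Let $h(t):=\arctan(tq)+\arctan(t/q)$. Since $\tau\leq1$ and $q+\frac1q\geq2$, the addition formula gives
\[
\cot h(\tau)=\frac{1-\tau^2}{\tau\,(q+\frac1q)}\leq\frac{1-\tau^2}{2\tau}=\cot(2\mphi).
\]
The cotangent is strictly decreasing on $(0,\pi)$, so $h(\tau)\geq2\mphi>0=h(0)$. By continuity, $h(t)=2\mphi=\gamma-\frac\pi2$ for some $t\in(0,\tau]$. For $\varphi:=\arctan(tq)>0$, this means that $\varphi'=\arctan(t/q)>0$.
\end{proof}

With this cone at hand, the theorem follows by substitution.

\begin{theorem}[Herzel et al.~{\cite[Theorem~3.2]{HHRT}}]\label{thm:main}
Let $I=(X,f)$ be an instance of a biobjective minimization problem, $\gamma\in(\frac\pi2,\pi]$, and $\alpha\geq1$. If $X_Q\subseteq X$ contains an $\alpha$-approximate solution for~$s_\varphi$ for every $\varphi\in(0,\gamma-\frac\pi2)$, then $X_Q$ is an $\bigl(\alpha\cdot(1+\tan\mphi)\bigr)$-approximation for~$I$.
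\end{theorem}
\begin{proof}
Given $x'\in X$, take $t$ and~$\varphi$ from Lemma~\ref{lem:angle} for $q:=f_2(x')/f_1(x')$. Let $x\in X_Q$ be $\alpha$-approximate for~$s_\varphi$, and let $r_i:=f_i(x)/f_i(x')>0$ for $i=1,2$.

When the fractions in~\eqref{eq:weights} are added, both weights have the numerator $\sqrt{\sin\varphi\sin\varphi'}+\sqrt{\cos\varphi\cos\varphi'}$. Hence,
\[
\frac{w_1\cos\varphi'}{w_2\cos\varphi}
=\frac{\sqrt{\sin\varphi\cos\varphi}}{\sqrt{\sin\varphi'\cos\varphi'}}\cdot\frac{\cos\varphi'}{\cos\varphi}
=\sqrt{\frac{\tan\varphi}{\tan\varphi'}}=q,
\]
so $w_1f_1(x')\cos\varphi'$ and $w_2f_2(x')\cos\varphi$ have a common value~$c>0$. Factoring out~$c$ and using $q\tan\varphi'=\frac1q\tan\varphi=t$, we obtain
\[
s_\varphi(f(x))=c\cdot\max\{r_1+t\,r_2,\ t\,r_1+r_2\}
\qquad\text{and}\qquad
s_\varphi(f(x'))=c\cdot(1+t).
\]
Since $x$ is $\alpha$-approximate, it follows that
\begin{equation}\label{eq:ratios}
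\max\{r_1,r_2\}\leq\max\{r_1+t\,r_2,\ t\,r_1+r_2\}\leq\alpha\cdot(1+t)\leq\alpha\cdot(1+\tau),
\end{equation}
i.e., $f(x)\leqq\alpha\cdot(1+\tan\mphi)\cdot f(x')$.
\end{proof}

This completes the proof of the main result, and we turn to its consequences. The first inequality in~\eqref{eq:ratios} discards the smaller of the two ratios. Keeping it yields a stronger conclusion, which, for $\gamma=\pi$, corresponds to the bound on the sum of the factors in~\cite{BRTV}.

\begin{corollary}\label{cor:tradeoff}
Let $X_Q$ be as in Theorem~\ref{thm:main}. For every $x'\in X$, there exists $x\in X_Q$ such that the maximum~$M$ and the minimum~$m$ of the two ratios $f_i(x)/f_i(x')$ satisfy
\[
m\leq\alpha\qquad\text{and}\qquad M+\tau m\leq\alpha\cdot(1+\tau).
\]
\end{corollary}
\begin{proof}
By~\eqref{eq:ratios}, we have $M+tm\leq\alpha\cdot(1+t)$. As $m\leq M$, this implies $m\leq\alpha$. Adding $(\tau-t)\cdot m\leq(\tau-t)\cdot\alpha$ gives the second claim.
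\end{proof}

Next, we recover the guarantee for $\gamma$-supported solutions as in~\cite[Corollary~3.2]{HHRT}. Only here do we need the closedness that is assumed throughout~\cite{HHRT}.

\begin{corollary}\label{cor:supported}
If $Y:=\{y\in\R^2:f(x)\leqq y\text{ for some }x\in X\}$ is closed, then the $\gamma$-supported solutions form a $(1+\tan\mphi)$-approximation.
\end{corollary}
\begin{proof}
Let $\varphi\in(0,\gamma-\frac\pi2)$. All coefficients of~$T_\gamma^\varphi$ are positive, so the sublevel sets of~$s_\varphi$ in~$Y$ are compact. Among the minimizers of~$s_\varphi$ over~$Y$, we can therefore choose a point~$y$ for which the sum of the components of $T_\gamma^\varphi(y)$ is smallest. By monotonicity, we may take $y=f(x)$ with $x\in X$. A solution dominating~$x$ in~$I_\gamma^\varphi$ would give a minimizer with a smaller sum, so $x$ is $\gamma$-supported. Thus, Theorem~\ref{thm:main} applies with $\alpha=1$.
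\end{proof}

Finally, the instance from~\cite[Proposition~3.3]{HHRT} shows that the trade-off in Corollary~\ref{cor:tradeoff} is tight. For $\lambda\to1$, it also shows that the factor in Theorem~\ref{thm:main} cannot be decreased.

\begin{proposition}
Let $\alpha\geq1$ and $\lambda\in(0,1)$, and let $X=\{x_1,x_2,x'\}$ with
\[
f(x_1)=\alpha\cdot(1+\lambda\tau,\,1-\lambda),\qquad f(x_2)=\alpha\cdot(1-\lambda,\,1+\lambda\tau),\qquad f(x')=(1,1).
\]
Then $X_Q=\{x_1,x_2\}$ satisfies the assumption of Theorem~\ref{thm:main}. Relative to~$x'$, both of its elements have $M=\alpha\cdot(1+\lambda\tau)$ and $M+\tau m=\alpha\cdot(1+\tau)$.
\end{proposition}
\begin{proof}
Let $\varphi\in(0,\gamma-\frac\pi2)$. By symmetry, we may assume that $\varphi\leq\mphi\leq\varphi'$. Then $\tau\leq\tan\varphi'$ and $\tau\tan\varphi\leq1$, which means that $T_\gamma^\varphi(\tau,-1)\leqq0$. Since $f(x_1)=\alpha\cdot f(x')+\alpha\lambda\cdot(\tau,-1)$, we get $s_\varphi(f(x_1))\leq\alpha\cdot s_\varphi(f(x'))$. Hence, the better of~$x_1$ and~$x_2$ is $\alpha$-approximate for~$s_\varphi$. The values of $M$ and $m=\alpha\cdot(1-\lambda)$ can be read off from the definition of~$f$.
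\end{proof}

\section{Conclusions and Additional Notes}
This article derives the approximation guarantee of ordering cones with a fixed inner angle from two facts. A cone that is symmetric with parameter~$t$ in the coordinates of a given solution loses at most a factor of $1+t$ on this solution, and a symmetric cone does not become narrower when the axes are rescaled.

\medskip

The only property of~$x$ that enters the proof of Theorem~\ref{thm:main} is the single inequality $s_\varphi(f(x))\leq\alpha\cdot s_\varphi(f(x'))$. It also holds if $T_\gamma^\varphi(f(x))\leqq\alpha\cdot T_\gamma^\varphi(f(x'))$. Therefore, the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:tradeoff} are equally valid for every set that is an $\alpha$-approximation for all instances~$I_\gamma^\varphi$ simultaneously.

\begin{thebibliography}{10}

\bibitem{Bachtler}
Bachtler, O.: Folklore in multi-objective optimisation. arXiv:2601.15499 (2026)

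\bibitem{BRTV}
Bazgan, C., Ruzika, S., Thielen, C., Vanderpooten, D.: The power of the weighted sum scalarization for approximating multiobjective optimization problems. Theory Comput. Syst. \textbf{66}, 395--415 (2022). arXiv:1908.01181

\bibitem{GRSW}
Gla{\ss}er, C., Reitwie{\ss}ner, C., Schmitz, H., Witek, M.: Approximability and hardness in multi-objective optimization. In: Proc. CiE 2010, LNCS 6158, pp. 180--189 (2010)

\bibitem{HHRT2}
Helfrich, S., Herzel, A., Ruzika, S., Thielen, C.: Using scalarizations for the approximation of multiobjective optimization problems: towards a general theory. Math. Methods Oper. Res. \textbf{100}, 27--63 (2024)

\bibitem{HHRT}
Herzel, A., Helfrich, S., Ruzika, S., Thielen, C.: Approximating biobjective minimization problems using general ordering cones. J. Glob. Optim. \textbf{86}, 393--415 (2023). arXiv:2109.10067

\bibitem{PY}
Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: Proc. FOCS 2000, pp. 86--92 (2000)

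\bibitem{SC}
Steuer, R.E., Choo, E.-U.: An interactive weighted Tchebycheff procedure for multiple objective programming. Math. Program. \textbf{26}, 326--344 (1983)

\bibitem{VWW}
Vanderpooten, D., Weerasena, L., Wiecek, M.M.: Covers and approximations in multiobjective optimization. J. Glob. Optim. \textbf{67}, 601--619 (2017)

\bibitem{WS}
Weuste, C., Stiglmayr, M.: Representing the non-dominated set of multi-objective optimization problems with polyhedral ordering cones. arXiv:2610.13141 (2026)

\bibitem{Yu}
Yu, P.L.: Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives. J. Optim. Theory Appl. \textbf{14}, 319--377 (1974)

\end{thebibliography}
\end{document}
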